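# The Triangular Dynamical System for Canonical Correlation Analysis Can Take Exponential Time from a Gaussian Start

Claude

*Autonomous unpublished manuscript*

**Abstract**

The triangular system is an inverse-free polynomial differential equation for computing the first $r$ canonical variates of two data sets simultaneously. We prove that it can need time exponential in $r$. For every large even $r$ we construct covariance matrices whose dimensions, condition numbers and inverse gaps are polynomial in $r$. From a zero-mean Gaussian initial value, with probability at least $1-1/r$, the solution has a column at an angle of at least $\pi/5$ from its target at every time between a polynomial in $r$ and $e^{cr}$. The result concerns the exact, noise-free flow and finely tuned worst-case data.

**Keywords:** Canonical correlation analysis, triangular dynamical systems, random initialization, saddle points, lower bounds

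## 1 Introduction

Canonical correlation analysis (CCA) finds maximally correlated linear combinations of two sets of variables. The paper [1] proposes differential equations for this problem that need neither inverses nor square roots of the covariance matrices. Its system (33) takes the upper triangular part of a Gram matrix, as Sanger's rule [2] does, so that each column seeks one canonical variate. That paper describes the limit points and reports global convergence in simulations. It leaves open how long convergence takes.

Related results suggest a polynomial answer. Methods with inner linear solvers compute CCA from a random start in time polynomial in the dimension, the condition numbers and the inverse gap [3]. Noisy local search on a related quartic cost also takes polynomial time [4], and finite-time bounds are known for parallel deflation in principal component analysis [5]. The closest work on triangular schemes proves almost sure convergence without a global rate, for ordinary [6] and generalized [7] eigenvalue problems. In the other direction, Du et al. [8] built a special function on which randomly initialized gradient descent takes exponential time.

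We show that exponential time occurs for the triangular CCA system itself (Theorem 4). To our knowledge no superpolynomial lower bound was known for it.

The construction has $r/2$ pairs of nearby canonical correlations. When two columns that hold one pair in the wrong order exchange places, they put the next two columns in the wrong order. Each exchange takes longer than the previous one by a fixed factor.

The slowdown along saddles whose contraction exceeds their expansion is a known idea [8, 9]. The work here is to realize it when only the covariance matrices are free, and to make a Gaussian start enter the chain. We also use singular perturbation arguments in the manner of [10], and the Riccati coordinates for subspace flows [11].

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, a prime is a time derivative, and $a_+=\max(a,0)$. The upper triangular part of $M$, including the diagonal, is $UT(M)$. The letter $c$ denotes positive constants, and "poly" denotes a quantity bounded by a fixed power of $r$.

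## 2 Formulation of the Problem

Let $B$ and $C$ be the positive definite covariance matrices of the two sets, and let $A$ be their cross-covariance. The canonical correlations $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $B^{-1/2}AC^{-1/2}$. Denote its singular vectors by $u_j,v_j$. The triangular system, for matrices $x,y$ with $r$ columns, is

$$x'=Ay-Bx\,UT(x^TBx),\qquad y'=A^Tx-Cy\,UT(y^TCy).\tag{1}$$

The intended limit of its $j$th column is $\pm\sqrt{\sigma_j}\,(B^{-1/2}u_j,\,C^{-1/2}v_j)$.

**Remark 1:** Changing the sign of a column in both $x$ and $y$ maps solutions to solutions. The auxiliary systems below have the same symmetry, which we use freely.

**Remark 2:** Suppose that $B,C\succeq aI$ and $\sigma_j-\sigma_{j+1}\ge g>0$ for $j\le r$. Then the Jacobian at every unwanted equilibrium has an eigenvalue of at least $ag$.

To see this, let $(X,Y)$ be the first wrong column, say the $j$th, whitened and written in the singular bases. For $i<j$ the equilibrium equations give
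$$-\sigma_i(X_i-Y_i)^2=|X|^2X_i^2+|Y|^2Y_i^2,$$
so $X_i=Y_i=0$. Hence $(X,Y)$ is zero or a singular pair, with $|X|^2=|Y|^2\le\sigma_{j+1}$. The whitened Jacobian is block triangular. Its $j$th diagonal block is $\mathrm{diag}(B,C)$ times a symmetric matrix that has the eigenvalue $\sigma_j-|X|^2\ge g$. This proves the claim.

The slowdown below is therefore not caused by spurious attractors or by exponentially weak instabilities.

## 3 Exponentially Slow Solutions

We first construct slow solutions of an auxiliary system on the orthogonal group, and then realize that system inside (1).

### 3.1 An Auxiliary System

Let $\beta>0$ be small, and put
$$\eta=\beta^{1/8},\qquad \gamma=e^{-\beta^{-1/2}},\qquad h=e^{-\beta^{-3/4}},\qquad \varepsilon=\beta\gamma^2 .$$
Until we fix $\beta$, constants are absolute and $o(1)$ refers to $\beta\to0$, uniformly in $r$. Thus $\beta^{-O(1)}=\gamma^{-o(1)}$ and $\gamma^{-O(1)}=h^{-o(1)}$.

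Let $r=2K$, and call the coordinate vectors $p_1,f_1,\dots,p_K,f_K$. Let $G=\mathrm{diag}(1,\varepsilon,\dots,1,\varepsilon)$; we also write $G$ for its diagonal blocks. For parameters $\vartheta_k\in[\gamma^{5/2},\gamma^{3/2}]$, put
$$\theta_k=\pi/4-\vartheta_k,\qquad \ell_k=\theta_k-\pi/2 .$$
Let $\Lambda$ be the symmetric matrix with diagonal blocks
$$\Lambda_k=-kI+\gamma\begin{bmatrix}\cos2\theta_k&\sin2\theta_k\\ \sin2\theta_k&-\cos2\theta_k\end{bmatrix}$$
whose only other nonzero entries are $p_k^T\Lambda f_{k+1}=f_{k+1}^T\Lambda p_k=\gamma h$. The eigenvectors of $\Lambda_k$ have polar angles $\theta_k$ (larger eigenvalue) and $\ell_k$.

The *frame system*, with a continuous error term $e$, is
$$GQ'=\Lambda Q-QN+e,\qquad Q^TQ=I,\qquad N\text{ upper triangular}.\tag{2}$$
It says that the strictly lower part of $Q^T(GQ'-\Lambda Q-e)$ vanishes. This determines the skew matrix $Q^TQ'$ column by column, because the trailing principal submatrices of $Q^TGQ$ are positive definite.

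Write $s_j=N_{jj}$, and let $\varphi_k$ be the polar angle of the $(p_k,f_k)$ part of column $2k-1$. Call $Q$ *wrong* if some column $2k-1$ makes an angle of at least $0.7$ with the line through $\cos\theta_k\,p_k+\sin\theta_k f_k$.

**Example:** Take one block and remove the term $-kI$, which only shifts the $s_j$. Then
$$(\sin^2\varphi+\varepsilon\cos^2\varphi)\,\varphi'=-\gamma\sin2(\varphi-\theta)+O(|e|),\tag{3}$$
$$s_1=\gamma\cos2(\varphi-\theta)+(1-\varepsilon)\sin\varphi\cos\varphi\,\varphi'+O(|e|),\qquad s_2=-s_1+O(|e|).$$
If $|\sin\varphi|\ge\gamma/2$ and $|e|\le\gamma^2$, it follows that
$$|s_j|\le\gamma/|\sin\varphi|+O(\gamma),\qquad \varphi',\,N_{12}=O(1/\gamma).\tag{4}$$
Put $\lambda=4\gamma/(1+\varepsilon)$ and $\kappa=\gamma^{5/2}$. For $e=0$, differentiating (3) gives
$$\frac{\partial\varphi'}{\partial\varphi}\le-\lambda(1+1.5\kappa)\ \text{ if }|\varphi-\theta|\le2\gamma^3,\qquad 0<\frac{\partial\varphi'}{\partial\varphi}\le\lambda(1-1.5\kappa)\ \text{ if }|\varphi-\ell|\le2\gamma^3.\tag{5}$$
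So the right order attracts slightly faster than the wrong order repels.

The next result shows that a block moving from $\ell$ to $\theta$ through $\varphi=0$ throws the following block from $\theta$ to about $\ell$.

**Theorem 1.** Let $K=2$, and add $I$ to $\Lambda$, so that its blocks lie near $0$ and $-I$. Let $|e|\le h^{3/2}$, and let $H$ be the lower left $2\times2$ block of $Q$. Suppose that initially
$$|H|\le h^{0.9},\qquad \varphi_1=\ell_1+\gamma+O(h),\qquad |\varphi_2-\theta_2|\le2\gamma^3 .$$
For small $\beta$, the angle $\varphi_1$ crosses $\pi/8$ at a time $t_*\in[c/\gamma,\gamma^{-2}]$, and the following hold.

(a) At $t_*$ we have $|H|\le h^{1-o(1)}$ and $\varphi_2-\ell_2=O(\gamma^{3/2})$. This difference is above $2\gamma^3$ if $\vartheta_2=\gamma^{3/2}$, and below $-2\gamma^3$ if $\vartheta_2=\gamma^{5/2}$.

(b) For each $j$, $\ \varepsilon^{-1}\int_0^{t_*}(-\tfrac32-s_j)_+\,dt=o(\log(1/h))$.

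(c) $Q$ is wrong throughout $[0,t_*]$.

**Proof:** *Preliminary estimates.* Write
$$Q=\begin{bmatrix}Q_1&H_*\\H&Q_2\end{bmatrix},\qquad N=\begin{bmatrix}N_1&N_*\\0&N_2\end{bmatrix}.$$
Up to $O(h)$, three blocks of (2) read
$$GQ_1'=\Lambda_1Q_1-Q_1N_1,\qquad GQ_2'=\Lambda_2Q_2-Q_2N_2-HN_*,\qquad Q_1N_*=\Lambda_1H_*-GH_*'-H_*N_2 .$$
Orthogonality gives $H_*=-Q_1^{-T}H^TQ_2$, $\ Q_1^TQ_1=I-H^TH$ and $Q_2^TQ_2=I-H_*^TH_*$. Hence the orthogonal QR factors of $Q_1$ and $Q_2$ solve the one-block system with error
$$O(|H||H'|+|H|^2/\gamma+h).\tag{6}$$
This holds as long as the error is at most $\gamma^2$, $|\sin\varphi_1|\ge\gamma/2$ and $|\sin\varphi_2|\ge1/2$.

For the remaining block, put $P_1=Q_{31}/\gamma$, $F_1=Q_{41}/\gamma^2$, $P_2=Q_{32}$, $F_2=Q_{42}/\gamma$ and $P_0=F_0=0$. When $N_{12}=O(1/\gamma)$,
$$\begin{aligned}P_j'&=-(1+s_j+O(\gamma))P_j+O(\gamma^2|F_j|+|P_{j-1}|+h),\\ \varepsilon F_j'&=-(1+s_j+O(\gamma))F_j+O(|P_j|+|F_{j-1}|+h/\gamma).\end{aligned}\tag{7}$$
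This system is triangular apart from a coupling of size $\gamma^2$. So while $s_1,s_2\ge-2/3$, the quantity $M=\max_j(|P_j|,|F_j|)$ obeys
$$M(t)=O\big(e^{-(t-t_0)/8}M(t_0)+h/\gamma\big).\tag{8}$$

*Approach.* Put $\zeta=(Q_{21},Q_{41})/\gamma$ and $\rho=|\zeta|$. All velocities are at most $\gamma^{-O(1)}$, so (6) is at most $h^{1/5}$ while $|H|\le h^{1/4}$. Thus $\varphi_1$ increases and $\varphi_2=\theta_2+O(\gamma^3)$.

Reaching $\rho=2$ takes a time between $c/\gamma$ and $O(\gamma^{-1}\log(1/\gamma))$. By (4) and (8), $M=O(h/\gamma)$ at that moment. As $\rho$ falls further to $1-\eta$, the Example gives
$$s_2>0,\qquad s_1=-(1+O(\beta))/\rho,\qquad dt=\gamma^2(1+O(\beta))\rho^2|d\rho| .$$
On this stretch $H$ is amplified by at most $\gamma^{-O(1)}\exp((1+o(1))\eta^2/2\beta)=h^{-1/2-o(1)}$. Therefore $|H|\le h^{1/3}$ up to $\rho=1-\eta$.

We also need a lower bound. The linear equation for $(Q_{31},Q_{41})$ has positive off-diagonal coefficients and forcing $(0,\gamma hQ_{11})+O(h^{3/2})$, with $Q_{11}\ge1/2$. At $\rho=2$ the initial value and the error contribute at most $h^{1.45}$. Hence $Q_{31}\ge-h^{1.4}$ and $Q_{41}\ge c\gamma h$. These bounds persist for a time $O(\gamma^2)$ while $s_1=O(1)$, and during that time
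$$\zeta_2\ge ch,\qquad \varepsilon\zeta_2'\ge(-1-s_1-\gamma)\zeta_2.\tag{9}$$

*Equations for the exchange.* Starting at $\rho=1-\eta$, use the time $\tau=t/\gamma^2$, with derivatives denoted by dots. Put
$$\omega=(Q_{22},Q_{42}),\qquad w=(Q_{23},Q_{43}),\qquad \nu_j=\gamma N_{1j},\qquad D=\mathrm{diag}(0,-1).$$
We work in the region $\frac12\le\rho\le3$, $\ |Q_{31}|\le\gamma^3$, $\ |Q_{32}|\le\gamma^2$, $\ 0.6\le Q_{33}\le0.8$. Let $n$ be one plus the largest modulus among $s_1,s_2,s_3,\nu_2,\nu_3,N_{23}$. Up to $O(\gamma n)$, rows 1, 2 and 4 of (2) say
$$\beta\dot\zeta=(1,0)+(D-s_1)\zeta,\qquad \beta\dot\omega=(D-s_2)\omega-\nu_2\zeta,\qquad \beta\dot w=(D-s_3)w-N_{23}\omega-\nu_3\zeta,$$
$$\dot Q_{11}/\gamma^2=-s_1,\qquad \dot Q_{1j}/\gamma=-\nu_j\quad(j=2,3).$$
Row 3 says
$$\dot Q_{31}=O(\gamma^4n),\qquad \dot Q_{32}=O(\gamma^3n),\qquad \dot Q_{33}/Q_{33}=\gamma^2(-1-s_3+O(\gamma n)).\tag{10}$$
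Differentiate the orthonormality relations of the first three columns. Up to $O(\gamma n)$ this gives
$$\zeta\cdot\dot\zeta=s_1,\qquad \tfrac{d}{d\tau}(\omega\cdot\zeta)=\nu_2,\qquad \tfrac{d}{d\tau}(w\cdot\zeta)=\nu_3,\qquad \omega\cdot\dot\omega=w\cdot\dot w=\tfrac{d}{d\tau}(\omega\cdot w)=0 .$$
These relations determine the multipliers column by column. The coefficient matrices are the leading Gram matrices of $(\zeta,\sqrt\beta),(\omega,0),(w,0)$, whose determinants are at least $c\beta$. Hence $n\le\beta^{-O(1)}$. By (10), the assumed bounds on row 3 persist for $\tau=O(1)$.

Write $\doteq$ for equality up to $\gamma^{1-o(1)}$. Let $\alpha$ and $\psi$ be the polar angles of $\zeta$ and $\omega$, and put $a=\rho\cos(\alpha-\psi)$ and $g=\rho\sin(\alpha-\psi)$. Up to $O(\gamma^2)$, $\omega$ is a unit vector perpendicular to $w$. Take the inner product of the $\omega$ equation with $\omega$, and of the $w$ equation with $w$. With $\operatorname{tr}N=\operatorname{tr}\Lambda+O(|e|)$, we get
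$$s_1\doteq\rho\dot\rho,\qquad s_2\doteq-\sin^2\psi-s_1+g\dot g,\qquad s_3\doteq-\cos^2\psi-g\dot g,\qquad s_4\doteq-1.\tag{11}$$
The equations for $\zeta$ and for $\det(\omega,\zeta)\doteq g$ become
$$(\beta+\rho^2)\dot\rho\doteq\cos\alpha-\rho\sin^2\alpha,\qquad \beta\dot\alpha\doteq-\sin\alpha\,(1/\rho+\cos\alpha),\tag{12}$$
$$(\beta+g^2)\dot g\doteq-\sin\psi-g\cos^2\psi=-\zeta_2/a+\chi g,\qquad \chi=\cos\psi\,(1/a-\cos\psi).\tag{13}$$

*The exchange.* Choose the sign of column 2 so that $a>0$. Initially $\alpha\doteq\psi\doteq\pi$. While $\sin\alpha\le\beta^2$, the radius $\rho$ decreases and $-1-s_1-\gamma\ge\eta/2$. By (9), $\sin\alpha$ reaches $\beta^2$ within $\tau\le3\eta$.

Then (12) gives $\beta\dot\alpha\le-(\eta/2)\sin\alpha$ until $\alpha=\beta^2$, which takes a further time $o(\eta)$. So far $\rho=1+O(\eta)$, and (13) gives $|g|^3=O(\eta)$. Thus $\psi=\alpha+o(1)$: the vector $\omega$ follows $\zeta$ through a half turn.

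Afterwards $|\alpha|\le\beta^2$, and $\rho$ increases to $3$ in time $O(1)$. Now
$$\chi=(\rho-\rho^2+g^2)/\rho^2+O(\beta^2).$$
Hence $g\dot g\le O(g^2+\eta)$, and Gronwall's inequality keeps $g=o(1)$. For $\rho\ge3/2$ we have $\chi\le-1/4$. So (12) and (13) give $\alpha\doteq g\doteq0$ for $2\le\rho\le3$.

Over the whole exchange,
$$\int|\zeta_2|\,d\tau=O(\beta/\eta),\qquad c\beta\le\int\sin^2\psi\,d\tau=O(1).\tag{14}$$
The lower bound uses $\dot\alpha=O(1/\beta)$.

We claim that during the exchange
$$s_j\ge-1-o(1)-O(|\zeta_2|/\sqrt\beta)\qquad(j=1,\dots,4).$$
By (13), $g\dot g$ lies between $0$ and $\chi$, up to $O(|\zeta_2|/\sqrt\beta)+o(1)$. The claim is therefore clear from (11) when $|\zeta_2|\ge\sqrt\beta$. Otherwise one of two cases holds, up to $o(1)$:

- $\psi=\pi$, $\ \rho=1$, $\ s_1=-1$ and $\chi=-2$;
- $\psi=0$, $\ \rho\ge1$, $\ s_1=1/\rho$ and $\chi=1/\rho-1$.

In both cases (11) proves the claim. By (14), the exchange contributes $O(\beta^{-3/2}\beta/\eta)=O(\beta^{-5/8})$ to the quantity in (b). This is $o(\log(1/h))$.

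*Departure.* By (10), $|P_j|\le\gamma^{3-o(1)}$ during the exchange. For $2\le\rho\le3$ we have $\nu_2\doteq\dot a=O(1)$ and $s_1,s_2\ge-2/3$. There the $F_j$ in (7) relax at rate $c/\beta$ in $\tau$. So $M\le\gamma^{3-o(1)}$ at $\rho=3$.

The half turn has reversed $w$, and with it the sign of $Q_{43}$. By (10) and (11), $\log Q_{33}$ has decreased by $\gamma^2\int\sin^2\psi\,d\tau$, up to $\gamma^{3-o(1)}$. Therefore, at $\rho=3$,
$$\varphi_2=-\theta_2-E,\qquad \varphi_2-\ell_2=2\vartheta_2-E,\qquad c\beta\gamma^2\le E=O(\gamma^2).\tag{15}$$

From now on, as long as $|s_1|,|s_2|\le2/3$ and $N_{12}=O(1/\gamma)$, (7) and (8) give $|H|\le\gamma^{3-o(1)}$ and $|H'|\le\gamma^{2-o(1)}$. The error (6) is then at most $\gamma^{5-o(1)}$, and (4) shows that these conditions persist.

The angle $\varphi_1$ reaches $\pi/8$ after a time of order $1/\gamma$. Meanwhile $M$ falls to $O(h/\gamma)$, and $\varphi_2-\ell_2$ is multiplied by a factor between $1$ and $O(1)$, up to an additive error $\gamma^{4-o(1)}$. With (15), this proves (a).

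Outside the exchange all $s_j\ge-1-o(1)$, which completes (b). Column 1 makes $Q$ wrong until the exchange ends, and column 3 does so afterwards. This proves (c). ∎

### 3.2 A Chain of Saddle Points

To apply Theorem 1 inside a long chain, we need estimates that are uniform in $K$.

A *grouping* either keeps all $K$ blocks separate or merges two consecutive ones. For a given grouping, write $Q=Re^W$, where $R$ is orthogonal and group diagonal, and $W$ is skew with zero diagonal groups. For a matrix function on a time interval, put
$$\|M\|=\sum_d\ \max_{i-j=d}\ \sup_t|M_{ij}(t)|,\qquad \|M\|_1=\|M\|+\|[\Lambda_0,M]\|,$$
where $\Lambda_0=\mathrm{diag}(-I_2,-2I_2,\dots,-KI_2)$. Both norms are submultiplicative and dominate the operator norm.

The *tube* is the set of $Q$ with $\|W\|_1\le h^{0.8}$ for some grouping. By the inverse function theorem, $(R,W)$ are coordinates there, with bounds independent of $K$. From now on the angles $\varphi_k$ are read from $R$.

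**Lemma 2.** Let $Q$ solve (2) with $\|W\|_1\le h^{0.8}$ and $\|e\|\le h^2$.

(a) Each group of $R$ solves its own frame system, with error at most $h^{3/2}$. Let $N_d$ collect the multipliers of these systems, and let $\Lambda_d$ be the group diagonal part of $\Lambda$. The part $H$ of $RW$ below the diagonal groups satisfies
$$GH'=\Lambda_dH-HN_d+F,\qquad \|F\|\le h^{1-o(1)}.\tag{16}$$
The group errors and $F$ are Lipschitz functions of $(R,W,e)$. The constant is $h^{1/2}$ in $R$ and $W$, for the norm $\|\cdot\|_1$, and $\gamma^{-O(1)}$ in $e$.

(b) Suppose that $|\sin\varphi_j|\ge1/3$ in every separate block, and that the merged group, if any, moves as in Theorem 1. Then
$$\|W\|_1\le h^{-o(1)}(\|W(0)\|_1+h),$$
and the contribution of $W(0)$ decays like $e^{-t/8}$.

**Proof:** (a) The skew matrix $\Omega=Q^TQ'$ is found by equating the strictly lower parts of $Q^TGQ\,\Omega$ and
$$Q^T\big([\Lambda_0,Q]+(\Lambda-\Lambda_0)Q+e\big).$$
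At $W=0$ this linear problem splits over pairs of groups into problems of bounded size. So its inverse has norm $\gamma^{-O(1)}$ for $\|\cdot\|$.

Expand by a Neumann series in $W$ and $\Lambda-\Lambda_d$. The first-order terms have zero diagonal groups. The higher-order terms are bounded by
$$\gamma^{-O(1)}(h+\|W\|)(h+\|W\|_1),$$
and $e$ contributes $\gamma^{-O(1)}\|e\|$. This gives the statement about $R$.

The part linear in $W$ is the linearization of the uncoupled system, whose entries below the diagonal groups are $GH'=\Lambda_dH-HN_d$. This gives (16). Differentiating the same series gives the Lipschitz bounds.

(b) Consider the part of column $j$ of $H$ that lies $n$ groups below the diagonal. Measure it in the norm $(v^TGv)^{1/2}$. By (4) and (16) it is damped at rate at least $n/4$. The only exception is a growth factor for the columns of the merged group, which Theorem 1(b) bounds by $h^{-o(1)}$.

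This part is forced by $F$ and by at most three earlier columns, with coefficients $\gamma^{-O(1)}$. Its response to $F$ is therefore at most $h^{-o(1)}/n$ times the supremum of $F$ on that pair of groups. The factor $1/n$ compensates for the commutator in $\|\cdot\|_1$. Summing over diagonals proves the claim, since $\|H\|_1$ and $\|W\|_1$ are comparable. ∎

The errors that come from (1) will be only polynomially small. To compare solutions at much higher precision, we record how these errors depend on the solution.

Two curves with $u'=V(u)+e$ and $\tilde u'=V(\tilde u)+\tilde e$ form a *$q$-pair* for $V$ if $|e|,|\tilde e|\le q$ and, for all $t,\tilde t\ge0$,
$$|e(t)-\tilde e(\tilde t)|\le q\,\Delta(t,\tilde t),$$
where
$$\Delta(t,\tilde t)=\exp(-\min(t,\tilde t))+\sup_{0\le s\le\min(t,\tilde t)}\exp(-s)\,|u(t-s)-\tilde u(\tilde t-s)| .$$

Fix $\vartheta_1=\gamma^2$. Let $\Phi:[0,1]\to[-\gamma^{3/2},\gamma^{3/2}]$ be continuous, with $\Phi(0)=-\gamma^{3/2}$ and $\Phi(1)=\gamma^{3/2}$. The free parameters are $\vartheta_0\in[0,1]$ and $\vartheta_2,\dots,\vartheta_K$. Let $Q^*$ be orthogonal and block diagonal, with
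$$\varphi_1=\ell_1+\Phi(\vartheta_0),\qquad \varphi_k=\pi/2\quad(k\ge2).$$

**Theorem 3.** For sufficiently small fixed $\beta$ there are constants $c,d_0>0$ such that the following holds for large $r$, with $q=r^{-d_0}$.

Suppose that a solution $Q$ of (2) is given for each value of the parameters. Assume that it depends continuously on them, starts within $q$ of $Q^*$, and exists with $|e|\le q$ as long as it stays in the tube.

Then the parameters can be chosen with the following property. Let $\tilde Q$ start within $q$ of $Q^*$, and suppose that it exists and forms a $q$-pair with $Q$ as long as both stay in the tube. Then $\tilde Q(t)$ is within $1/r$ of a wrong matrix for all $t\le e^{cr}$.

**Proof:** *Stages.* Stage $k$ begins with $\varphi_k-\ell_k=O(\gamma^{3/2})$ and ends when $\varphi_k-\ell_k=\pm\gamma$. Let $t_k\le\infty$ be its duration. Stage 1 begins at time zero. During a stage we keep all blocks separate. By Lemma 2(a) and (3), each $\varphi_j$ with $j\ne k$ approaches $\theta_j$.

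Suppose that stage $k<K$ ends with the plus sign, after lasting long enough that $|\varphi_{k+1}-\theta_{k+1}|\le\gamma^3$. We then merge blocks $k$ and $k+1$ and apply Theorem 1. At time $t_*$ we separate them and begin stage $k+1$.

Each of these periods lasts at least $c/\gamma$. Lemma 2(b), Theorem 1(a) and continuity therefore show that $\|W\|_1\le h^{0.95}$ at every change of grouping and $\|W\|_1\le h^{0.9}$ in between. So $Q$ stays in the tube. It is wrong throughout.

From here on $\beta$ is fixed, and constants may depend on it.

*Choice of parameters.* Put $T_k=(1+\kappa)^{k-1}T_1$, where $T_1$ is a large constant times $\log r$. Let $\Theta_k=\pm e^{-t_k}$, with the sign of the exit, and let $\Theta_k=0$ if there is no exit. Define
$$\Psi_1=1,\qquad \Psi_{k+1}=\Psi_k\,\big(1-2|e^{T_k}\Theta_k-1|\big)_+,$$
with $\Psi_{k+1}=0$ wherever $\Psi_k=0$. All crossings are transversal, so $\Theta_k$ is defined and continuous where $\Psi_k>0$. Hence each $\Psi_k$ is continuous.

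Let $z_k\in[-1,1]$ be the $k$th free parameter after an increasing affine rescaling. Consider the continuous functions
$$\Psi_k(\Theta_k-e^{-T_k})+(1-\Psi_k)z_k,\qquad k=1,\dots,K .$$
On the face $z_k=\pm1$, stage $k$, if reached, ends in bounded time with the sign $\pm$. For $k=1$ this follows from the choice of $\Phi$, and for $k\ge2$ from Theorem 1(a). So the $k$th function has the sign $\pm$ on that face.

By Theorem 6 (see Appendix) the functions have a common zero. At that zero, induction on $k$ gives $\Psi_k=1$ and $\Theta_k=e^{-T_k}$. Thus every stage ends with the plus sign and lasts exactly $T_k$.

*Comparison of two solutions.* Call a solution *$k$-waiting* if it is in the tube with all blocks separate, $|\varphi_k-\ell_k|\le2\gamma^3$, and $|\varphi_j-\theta_j|\le2\gamma^3$ for $j\ne k$.

Compare $Q(t+s)$ and $\tilde Q(\tilde t+s)$ for $0\le s\le T$. Let $d(s)$ be their distance, and put $\Delta(s)=\Delta(t+s,\tilde t+s)$. If both are $k$-waiting, with $\|W\|_1\le h^{0.8}$ on this interval, then
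$$d(T)\le\mathrm{poly}\cdot e^{\lambda(1-\kappa)T}\,(d(0)+q\Delta(0)),\tag{17}$$
$$\Delta(T)\le\mathrm{poly}\cdot e^{-\lambda(1+\kappa)T}\qquad\text{if }\varphi_k=\tilde\varphi_k\text{ at }s=T.\tag{18}$$

To prove these bounds, subtract the equations of Lemma 2(a). The angle differences satisfy scalar linear equations with the coefficients in (5), and $H-\tilde H$ satisfies an equation of the form (16). The forcing is bounded by $h^{1/2-o(1)}$ times these differences, plus $\mathrm{poly}\cdot q\Delta$.

For (17), insert the weight $e^{-\lambda(1-\kappa)s}$ in the norms and integrate forward. For (18), insert the weight $e^{\lambda(1+\kappa)s}$. Integrate the $k$th angle backward from its zero final value, and everything else forward. By (5) and the proof of Lemma 2(b), the solution operators have norm $\gamma^{-O(1)}$. Also
$$\Delta(s)\le e^{-s}\Delta(0)+\sup_{0\le s'\le s}e^{s'-s}d(s').$$
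So the forcing terms are absorbed for small $\beta$ and large $d_0$. The factors "poly" come only from changing norms.

The same argument, with a weight $e^{-Ls}$ for a large constant $L$, works for either grouping without the waiting condition. So (17) also holds on every interval of bounded length during which the solutions stay close.

*Synchronization.* For all but a bounded part of stage $k$, the solution $Q$ is $k$-waiting with $\gamma^3$ in place of $2\gamma^3$. This period ends when $\varphi_k$ crosses $\ell_k+\gamma^3$, at a speed bounded below.

For large $d_0$, (17) keeps $\tilde Q$ within $r^{-10}$ of $Q$ until one time unit after the first such crossing. Suppose inductively that this holds at the $k$th crossing, for some time shift. Then $\tilde Q$ makes the same crossing within one time unit. Shift time again so that the two crossings coincide. By (18),
$$\Delta\le\mathrm{poly}\cdot e^{-\lambda(1+\kappa)T_k}=\mathrm{poly}\cdot e^{-\lambda T_{k+1}}$$
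at that moment. By (17), until one unit after the next crossing,
$$d\le\mathrm{poly}\cdot e^{-\lambda\kappa T_{k+1}}\le r^{-10}.$$
This keeps $\tilde Q$ in the tube and closes the induction.

So $\tilde Q$ stays near wrong matrices for a time of at least $T_K-O(K)\ge e^{cr}$. ∎

### 3.3 The Triangular System with a Gaussian Start

**Theorem 4.** There are absolute constants $c,d>0$ with the following property. For every sufficiently large even $r$ there are an integer $m\le r^d$ and a positive definite joint covariance matrix, with $B=I_m$ and $C$ of order $m+r$, such that
$$r^{-d}I\preceq C\preceq I,\qquad \sigma_r\ge\tfrac12,\qquad \sigma_j-\sigma_{j+1}\ge r^{-d}\quad(j\le r).$$
Let the entries of $x(0)$ and $y(0)$ be independent $N(0,1/m)$ variables. Then, with probability at least $1-1/r$, at every time $t\in[r^d,e^{cr}]$ some column $x_j(t)$ of the solution of (1) makes an angle of at least $\pi/5$ with the line through $u_j$.

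**Proof:** The idea is to attach a slow variable $Z$ to the columns. The columns first sort themselves into a prescribed frame, which removes the randomness. Then $Z$ catches up with them and supplies the matrix $G$ in (2).

We choose $m$, $1/\delta$, $b$ and $1/\xi$, in this order, as sufficiently large fixed powers of $r$. The choices are uniform in the parameters $\vartheta_k$.

*Step 1: the data.* Let $v$ be a unit vector in the quadrant spanned by $p_1$ and $-f_1$, to be specified by $\vartheta_0$. Define a symmetric $m\times m$ matrix $S$ as follows.

- On the plane of $p_1,f_1$ it is $2I-vv^T$.
- On $f_2,p_2,\dots,f_K,p_K$, in this order, it is diagonal with entries $S_j=\gamma^{-3}+j/r$, for $3\le j\le r$.
- On the other $m-r$ coordinates it is $(\gamma^{-3}+2)I$.

Let $S_0$ be its leading $r\times r$ block. Pad matrices with zeros where needed, and set
$$\Gamma=\frac{\xi^2}{b}S_0^{1/2}G^{-1}S_0^{1/2},\qquad B=I_m,\qquad C=\mathrm{diag}(I_m,\Gamma),$$
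$$A=\big[\,I+\xi^2(\delta\Lambda-S),\ \ \xi(2S_0)^{1/2}\Gamma^{1/2}\,\big].$$
Then
$$AC^{-1}A^T=I+2\xi^2\,\mathrm{diag}\big(\delta\Lambda,\,-(\gamma^{-3}+2)I\big)+O(\xi^4)$$
in operator norm. The eigenvalues of $\Lambda$ are negative and at least $\gamma$ apart. This gives the stated spectral bounds. It also gives $\sigma_1<1$, so the joint covariance matrix is positive definite. Up to sign, $u_{2k-1}$ is within $O(h)$ of $\cos\theta_k\,p_k+\sin\theta_kf_k$, with an absolute constant.

Let $Y$ be the first $m$ rows of $y$, and write the other rows as $\xi\Gamma^{-1/2}(2S_0)^{1/2}Z$. Put $\mu=\delta\xi^2/b$, and use $\mu t$ as the new time. System (1) becomes
$$\begin{aligned}x'&=\mu^{-1}\big(Y-x\,UT(x^Tx)\big)+\tfrac b\delta\big((\delta\Lambda-S)Y+2SZ\big),\\ Y'&=\mu^{-1}\big(x-Y\,UT(Y^TY)\big)+\tfrac b\delta\big((\delta\Lambda-S)x-2Y\,UT(Z^TSZ)\big),\\ \delta GZ'&=S\big(x-Z\,UT(Y^TY+2\xi^2Z^TSZ)\big).\end{aligned}\tag{19}$$
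Here and below, the equation for $Z$ uses only the first $r$ rows.

Let $Q_S$ consist of the first $r$ eigenvectors of $S$, in increasing order of eigenvalue. We compare the random solution with the *reference solution*, which starts at $x=Y=Q_S$, $Z=0$.

*Step 2: reduction to orthonormal columns.* The terms of order $\mu^{-1}$ vanish on the manifold $x=Y=Q$, $\ Q^TQ=I$, with $Z$ arbitrary. For a variation $X$, put $E=Q^TX+X^TQ$.

Equal variations of $x$ and $Y$ satisfy $X'=-Q\,UT(E)$, so that $E'=-E-\mathrm{diag}\,E$. Opposite variations satisfy the same equation with the extra term $-2X$. Thus Lemma 5 (see Appendix) applies with an absolute constant $L_0$. The reduced system is
$$\tfrac\delta b\,Q'=\delta\Lambda Q+S(Z-Q)-QN,\qquad \delta GZ'=S(Q-Z),\tag{20}$$
where the upper triangular matrix $N$ preserves $Q^TQ=I$.

We check that the random solution reaches this manifold. First keep only the terms of order $\mu^{-1}$. If $[x(0),Y(0)]$ has orthonormal columns, the solution is
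$$x=a_1x(0)+a_2Y(0),\qquad Y=a_2x(0)+a_1Y(0).$$
In the original time, $(a_1\pm a_2)'=(\pm1-a_1^2-a_2^2)(a_1\pm a_2)$. So $a_1$ and $a_2$ tend exponentially to $1/\sqrt2$.

By Markov's inequality, with probability at least $1-1/(3r)$ the Gram matrix of the Gaussian $[x(0),Y(0)]$ is within $O(r^{3/2}m^{-1/2})$ of $I$. The Lipschitz constants involved are absolute. For $m$ a large power of $r$, the solution therefore enters the attracting neighborhood of the manifold in original time $O(\log r)$. It then converges exponentially to some $(Q_0,Q_0)$.

The event is invariant under left multiplication by orthogonal matrices, and the truncated flow commutes with such multiplication. So, conditionally on the event, $Q_0$ is uniformly distributed.

Restoring the omitted terms changes the solution by at most $\xi^2\cdot\mathrm{poly}$ over an original time $O(\log r)$. Also $|Z(0)|\le b^{-1/2}\cdot\mathrm{poly}$, except with probability $r^{-2}$. By Lemma 5, the random and reference solutions give a $\xi$-pair for (20). The random one starts with $Q=Q_0+O(m^{-2})$ and $|Z|\le\delta$.

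*Step 3: sorting.* The matrix $Q_0$ has the distribution of the orthogonal QR factor of a standard Gaussian $m\times r$ matrix. A Gaussian $j\times j$ matrix has least singular value below $s$ with probability at most $j^{3/2}s$. Indeed, each column's distance from the span of the others is distributed as $|N(0,1)|$.

Take $s=r^{-4}$, and bound the norm of the Gaussian matrix by $r^2\sqrt m$. Except with probability $O(r^{-3/2})$, every leading square block of $Q$ then has an inverse of operator norm at most $m$. The failure probabilities add up to less than $1/r$.

Split the first $j$ columns of $Q$ into the leading square block $Q_{\le}$ and the remainder $Q_>$, and put $U_j=Q_>Q_\le^{-1}$. Here we use the eigenbasis of $S$. In time units $\delta/b$, (20) gives
$$U_j'=-S_>U_j+U_jS_\le+O\big(\delta\cdot\mathrm{poly}\cdot(1+|U_j|^2)\big),$$
where $S_\le$ and $S_>$ are the corresponding blocks of $S$. Their spectra are at least $1/r$ apart.

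After $O(r\log(1/\delta))$ such units, every $|U_j|\le\delta\cdot\mathrm{poly}$, while $Z$ is still $O(\delta)$. After changing column signs, both solutions are within $\delta\cdot\mathrm{poly}$ of $(Q_S,0)$.

*Step 4: the motion of $Z$.* Consider the limiting problem, in the time $s=t/\delta$:
$$S(Z-Q)=QN,\qquad G\,dZ/ds=S(Q-Z),\qquad (Q,Z)(0)=(Q_S,0).\tag{21}$$
It has a block diagonal solution. For $j\ge3$, column $j$ of $Q$ is constant, and column $j$ of $Z$ is $Z_j(s)$ times it, where $1-e^{-s}\le Z_j\le1$.

In the first block, let $z$ and $\bar z$ be the first columns of $Q$ and $Z$, and put $n=N_{11}$. Then
$$(1+n)\,v\cdot z=v\cdot\bar z,\qquad (2+n)z=2\bar z-n(v\cdot z)v,\qquad d\bar z/ds=-nG^{-1}z .$$
Initially $n=-1$, $z=v$ and $\bar z=0$. While $-1\le n<0$ and $v\cdot z>0$, the vectors $\bar z$, $z-\bar z$ and $d\bar z/ds$ lie in the chosen quadrant.

Consequently $v\cdot\bar z>0$ for $s>0$, which keeps $1+n$ and $v\cdot z$ positive. The value $n=0$ corresponds to an equilibrium and is not reached in finite time. The form $S+nI$ is positive on the line perpendicular to $z$ in this plane, also at $s=0$. So the branch continues for all $s$.

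We have $1-|\bar z|\le|z-\bar z|\le|n|$ and $d|\bar z|/ds\ge|n||\bar z|$. Thus $|\bar z|\to1$ exponentially. By the quadrant property, both $|z-\bar z|^2$ and the squared distance from $\bar z$ to its limit are at most $1-|\bar z|^2$. So $z$ and $\bar z$ converge exponentially to a common limit, uniformly in $v$.

This limit is continuous in $v$, and it equals $v$ when $v=p_1$ or $v=-f_1$. Hence there is an arc of vectors $v$, parametrized by $\vartheta_0\in[0,1]$, along which the limiting angle is $\ell_1+\Phi(\vartheta_0)$, with $\Phi$ as in Section 3.2.

The second column of $Q$ is perpendicular to $z$ in the first plane. The second column of $Z$ solves a stable linear equation. It is $O(1/\varepsilon)$ with an absolute constant, and it converges to the same limit as the second column of $Q$. In particular $|N_{22}|\le\gamma^{-3}/2$. Altogether, $Q$ and $Z$ in (21) tend exponentially to $Q^*$.

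Now linearize the $Q$ equation of (20), with $\delta\Lambda$ omitted, along this path.

- Variations of the first two columns form a triangular system whose damping is bounded below by a constant.
- For $j\ge3$, the variation of column $j$ along a later eigenvector $i$ of $S$ is damped at rate $S_i-S_j+S_jZ_j\ge c\,(1/r+\min(s,1))$.

So Lemma 5 applies with small parameter $\delta/b$ and $L_0=\mathrm{poly}$, keeping the small term $\delta\Lambda Q$ in $F_0$. It eliminates $Q$ as a function $\mathcal Q(Z,\delta)$. For large $b$ and small $\xi$ we obtain a $\delta$-pair for
$$\delta GZ'=S\big(\mathcal Q(Z,\delta)-Z\big).\tag{22}$$

Along the path, the derivative of $\mathcal Q$ in $Z$ has norm $O\big((1/r+\min(s,1))^{-1}\big)$, and its second derivatives are polynomially bounded. The Gronwall factor up to $s=O(\log r)$ is therefore polynomial. Given any fixed power $r^{-d_1}$, a small enough $\delta$ brings both solutions within $r^{-d_1}$ of $Z=Q^*$.

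*Step 5: reduction to the frame system.* We verify the hypotheses of Lemma 5 at the points $Z=Q$ of the tube, with $\delta=0$ in the fast equations. First let $Q$ be group diagonal. All linearizations then split over pairs of groups into systems of bounded size, with entries $\gamma^{-O(1)}$. The rows beyond the first $r$ are damped separately.

The linearized $Q$ equation is triangular by columns. Its diagonal blocks are the negatives of trailing principal submatrices of $Q^TSQ\succeq I$. So it is stable, and (22) remains valid here.

The linearization of $G^{-1}S(\mathcal Q(Z,0)-Z)$ is also triangular by columns. If $Q_{(j)}$ denotes the first $j$ columns of $Q$, its $j$th diagonal block is
$$-G^{-1}Q_{(j)}\big(Q_{(j)}^TS_0^{-1}Q_{(j)}\big)^{-1}Q_{(j)}^T .$$
This block has exactly $j$ nonzero eigenvalues, all at most $-1$. Their total number, $r(r+1)/2$, is the codimension of the orthogonal group, which consists of equilibria.

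Both semigroups therefore converge at rate $1/2$, with prefactor $\gamma^{-O(1)}$. Passing to any other point of the tube perturbs the generators by at most $h^{0.8}\gamma^{-O(1)}$ in operator norm. The tangent space of the orthogonal group stays in the kernel of the second generator. So the bounds persist with rate $1/4$.

Apply Lemma 5 to (22), with small parameter $\delta$. We have
$$S(\mathcal Q-Z)=\delta\Lambda\mathcal Q-\mathcal QN,$$
and $N=0$ when $\delta=0$ and $Z$ is orthogonal. Hence the stable subspace at $Q$ consists of the matrices $G^{-1}QN$ with $N$ upper triangular. The reduced field is the projection of $G^{-1}\Lambda Q$ along this subspace, up to a term whose size and derivative are at most $\delta\cdot\mathrm{poly}$. That projection is the field of (2).

Taking $d_1$ large and $\delta$ small, we obtain an $r^{-d_0}$-pair for (2). Both curves start within $r^{-d_0}$ of $Q^*$, and the pair persists as long as they stay in the tube. The reference curve depends continuously on the parameters. Each matrix $x$ stays within $1/r$ of its curve.

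Choose the parameters by Theorem 3. This choice uses only the reference solution, so it does not depend on the random start. Steps 2–4 and the initial layer of Step 5 take less than one unit of the new time, that is, less than $1/\mu=\mathrm{poly}$ of the original time. From then until at least $e^{cr}$, the matrix $x$ is within $2/r$ of a wrong matrix. Since $0.7>\pi/5$, the description of $u_{2k-1}$ in Step 1 completes the proof. ∎

## 4 Conclusion

From a Gaussian start, the convergence time of the triangular CCA system has no bound that is polynomial in the dimensions, the condition numbers and the inverse gaps. This holds even when one data set is already whitened, and although every unwanted equilibrium is unstable at an inverse polynomial rate. The delay arises because each pair of columns places the next pair closer to a saddle point.

The result is a worst-case statement about the exact flow and the individual variates. The data come from a fixed-point argument and are finely tuned, and the constant $c$ is very small. We make no claim about generic data, noisy or discretized versions, or the two gradient systems of [1].

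## 5 Appendix

The following lemma is a quantitative form of the classical reduction to a slow manifold [10]. A fast field defined only on matrices with orthonormal columns is first extended to a neighborhood. To do this, evaluate it at the nearest such matrix and add the displacement to that matrix.

**Lemma 5.** Consider the field $\mu^{-1}F_0+F_1$. Let $\mathcal M$ be a manifold of zeros of $F_0$, and let $\mathcal R\subset\mathcal M$ be a region at distance at least $1/L_0$ from any boundary of $\mathcal M$. Let $2\le L_0\le L_1$, and assume:

1. For $u\in\mathcal R$, the matrix $J(u)=DF_0(u)$ satisfies $\|e^{tJ(u)}-\Pi(u)\|_{\rm op}\le L_0e^{-t/L_0}$ for $t\ge0$, where $\Pi(u)$ is a projection onto $T_u\mathcal M$.
2. Within distance $1/L_0$ of $\mathcal R$, the derivatives of $F_0$ up to order five are bounded by $L_0$, and $F_1$ and $DF_1$ are bounded by $L_1$.
3. The diameter of $\mathcal R$ is at most $L_1$.

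There is an absolute constant $n_0$ for which the following holds. Let $\mu\le L_1^{-3n_0}$ and $q\le1$. Let $X,\tilde X$ be a $q$-pair starting within distance $d\le L_0^{-n_0}$ of $\mathcal R$. Write $X=u+v$ with $u\in\mathcal M$ and $\Pi(u)v=0$, and likewise for $\tilde X$.

Up to time $\sqrt\mu$, the points $u$ and $\tilde u$ move by at most $L_0^{n_0}d+L_1^{n_0}\sqrt\mu$. Restart the clock at that time. As long as $u$ and $\tilde u$ stay in $\mathcal R$, we have $|v|,|\tilde v|\le L_1^{n_0}\mu$, and $u,\tilde u$ form an $L_1^{n_0}(\mu+q)$-pair for $V=\Pi F_1$.

**Proof:** The implicit function theorem gives the decomposition, with derivatives bounded by $L_0^{O(1)}$. Differentiate $X=u+v$ and $\Pi(u)v=0$, and use $\Pi J=0$. This gives
$$u'=V(u)+O(|v|^2/\mu+|v|+|e|),\qquad v'=\mu^{-1}J(u)v+O(|v|^2/\mu+1).$$
The constants are $L_0^{O(1)}$ in the terms containing $1/\mu$, and $L_1^{O(1)}$ elsewhere.

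On $v$, the matrix $J$ agrees with the stable matrix $J-\Pi$. Use the Lyapunov function $\int_0^\infty|e^{t(J-\Pi)}v|^2dt$. Its variation with $u$ is dominated by its decay, so
$$|v(t)|\le L_0^{O(1)}d\,\exp\big(-t/(\mu L_0^{O(1)})\big)+L_1^{O(1)}\mu .$$
Inserting this in the equation for $u$ gives the bounds on the initial motion, on $v$, and on the new error term.

After the restart $v,\tilde v=O(\mu)$. For any time shift, subtraction gives
$$(v-\tilde v)'=\mu^{-1}(J-\Pi)(u)\,(v-\tilde v)+O(|u-\tilde u|+|v-\tilde v|+|e-\tilde e|).$$
Let $\Delta$ now refer to $u,\tilde u$, and let $\Delta_v$ be the corresponding weighted supremum of $|v-\tilde v|$. The history before the restart contributes $O(\exp(-\min(t,\tilde t)))$. Hence $|e-\tilde e|=O(q)(\Delta+\Delta_v)$.

The same Lyapunov function gives $\Delta_v=O(\mu)(\Delta+\Delta_v)$, so $\Delta_v=O(\mu)\Delta$. Finally, the error terms in the equations for $u$ and $\tilde u$ differ by
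$$O\big(|v-\tilde v|+(\mu+q)|u-\tilde u|+|e-\tilde e|\big)=O(\mu+q)\,\Delta .\qquad∎$$

**Theorem 6** (Poincaré–Miranda) [12]. Let $g_1,\dots,g_K$ be continuous on $[-1,1]^K$. Suppose that $g_k\le0$ on the face $z_k=-1$ and $g_k\ge0$ on the face $z_k=1$, for each $k$. Then the functions have a common zero.
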